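# Saddle Points That Attract Parallel Variable Distribution Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which stationary points can attract the parallel variable distribution (PVD) algorithm when the secondary variables move along partial gradients and all subproblems are solved exactly and globally. Every limit point minimizes the objective in each block of variables separately. We show that, with three or more processors and under a nondegeneracy assumption, there is no further restriction. Take a coercive $C^3$ function and finitely many of its regular blockwise minimizers, which may be saddle points of any index. After a suitable positive definite quadratic form in two new variables per processor is added, each of these points attracts an open set of starting points at a linear rate. This holds whether synchronization selects the best of the processors' points or minimizes over their affine hull, and it persists under $C^3$ perturbations that are uniformly small in $C^2$. For two processors with one original variable each, the result remains true at saddle points for affine synchronization, but fails for best-point synchronization.

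**Keywords:** parallel optimization, nonconvex minimization, strict saddle points, forget-me-not terms, negative stepsizes

## 1. Introduction

Let $f:\Re^n\to\Re$ be smooth and possibly nonconvex, and consider the problem

$$\min_{x\in\Re^n} f(x).$$

In the PVD method of Ferris and Mangasarian [3], the vector $x$ is split into blocks $x_1,\dots,x_p$, one for each of $p\ge2$ processors. A processor varies its own block freely and moves each of the other blocks along a single "forget-me-not" direction. Solodov [11] takes these directions to be the partial gradients. Processor $l$ then searches the subspace

$$S_l(g):=\{w\in\Re^n \mid w_k\in\Re\, g_k\ \text{ for all } k\ne l\},$$

where $g$ is the current gradient. A block with $g_k=0$ supplies no direction. We omit the stopping test, so that the sequence of iterates is infinite.

**Algorithm 1 (exact PVD).** *Choose $x^0\in\Re^n$. Given $x^i$, obtain $x^{i+1}$ in two stages.*

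**(•)** ***Parallelization:*** *For $l=1,\dots,p$, find a global minimizer $x^{i,l}$ of $f$ on $x^i+S_l(\nabla f(x^i))$.*

**(•)** ***Synchronization:*** *Under the* affine rule, *$x^{i+1}$ is a global minimizer of $f$ on the affine hull of $x^{i,1},\dots,x^{i,p}$. Under the* best-point rule, *it is one of these $p$ points with least objective value.*

For $k\ne l$ we write $x^{i,l}_k=x_k^i-t_{lk}\nabla_kf(x^i)$ and call the numbers $t_{lk}$ *stepsizes*. The coefficients $a_l$ in $x^{i+1}=\sum_l a_lx^{i,l}$, $\sum_la_l=1$, are called *weights*.

If $\nabla f$ is Lipschitz continuous, accumulation points of PVD are stationary [3], even when the subproblems are solved only up to a sufficient descent condition [11]. We ask whether more is true. Does PVD, from almost every starting point, avoid *strict saddles*, that is, stationary points at which the Hessian has a negative eigenvalue? If not, which saddles can attract it?

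There are good reasons to expect avoidance. It holds for gradient descent and block coordinate gradient descent with small constant stepsizes [5], for alternating minimization under regularity assumptions [6], and for a stabilized Armijo method with a generic initial stepsize [7]. Moreover, an iteration of Algorithm 1 decreases $f$ at least as much as any gradient step and any minimization in a single block. The unconstrained examples of failure that we know of are of two kinds. In one the objective has no Hessian at the saddle [2]. In the other a step of exactly the right length collapses an open set onto the saddle or its stable manifold [7, 8], and the effect disappears when the stepsize is perturbed.

We show that PVD fails in a much stronger way. Let $p\ge3$, let $\varphi$ be coercive and $C^3$, and let $\bar y$ minimize $\varphi$ in each block separately, subject to a regularity condition stated in Section 3. We construct a positive definite quadratic form $q$ in $2p$ new variables such that $(\bar y,0)$ attracts an open set of starting points for

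$$f(y,z)=\varphi(y)+q(z) \tag{1}$$

and, after a small shift of the point, for all nearby objectives (Theorem 1). The Hessian of $\varphi$ at $\bar y$ may have any number of negative eigenvalues. Thus a harmless convex problem, solved on the same processors, can make a saddle of an unrelated problem attracting. Theorems 2 and 3 treat two processors and show that $p\ge3$ cannot be dropped from Theorem 1. The variant of the affine rule that also includes $x^i$ in the hull is not covered.

The cause lies in the forget-me-not terms. All variables of a block share one stepsize, and this stepsize can be negative. In Section 2 we design $q$ so that the iterates zigzag, as in Akaike's analysis of steepest descent [1], with stepsizes of our choosing. In Section 3 we make these stepsizes change sign at every iteration, which pulls $y$ towards $\bar y$. That steps of opposite signs combine into a contraction is the idea behind the "slingshot" schedules of Shugart and Altschuler [9] for min-max problems. Our use of stepsizes of different orders in different blocks goes back to Fisher and Fuller [4]. In those works the stepsizes are chosen by the user. Here they are produced by exact minimization within a monotone descent method.

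We write $e=(1,\dots,1)\in\Re^p$, and $e^l$ for the $l$-th coordinate vector. The spectral radius of a matrix $M$ is $\operatorname{spr}M$. A point $\bar x$ is a *blockwise minimizer* of $f$ if, for every $l$, it is a global minimizer of $f$ with the blocks other than $l$ held fixed. The following elementary fact limits the points that can attract the algorithm.

**Lemma 1.** *Every accumulation point $\bar x$ of a sequence generated by Algorithm 1 is a blockwise minimizer of $f$.*

**Proof:** The values $f(x^i)$ decrease to $f(\bar x)$. For any vector $w$ supported in one block, $f(x^{i+1})\le f(x^i+w)$. Pass to the limit along a subsequence with $x^i\to\bar x$. □

## 2. Quadratic forms that prescribe the stepsizes

In this section the variable is $z=(\xi,\eta)\in\Re^p\times\Re^p$, and processor $l$ holds $(\xi_l,\eta_l)$. Put $\mathcal K=\{1,\dots,p\}$ for the affine rule and $\mathcal K=\{2,\dots,p\}$ for the best-point rule.

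A pair $(R,\alpha)$ is *admissible* if $R$ is a symmetric positive semidefinite $p\times p$ matrix with kernel $\Re e$, the vector $\alpha$ has nonzero entries with $\langle e,\alpha\rangle=1$, and the vector $\nu$ with entries $\nu_l=R_{ll}/\alpha_l$ satisfies $\langle e,\nu\rangle\neq0$. For such a pair and $0<c\le1$, set

$$P=R+\alpha\alpha^\top,\qquad R_c=R+(1-c^2)\alpha\alpha^\top,\qquad \chi(v)=c\langle\alpha,v\rangle+\tfrac12\langle v,R_cv\rangle .$$

The matrix $P$ is positive definite and $Pe=\alpha$. The minimizer of $\chi$ on the $l$-th coordinate axis is

$$v^l=-\frac{c\,\alpha_l}{(R_c)_{ll}}e^l,\qquad\text{with}\quad \chi(v^l)=-\frac{\gamma_l}2,\quad \gamma_l:=\frac{c^2\alpha_l^2}{(R_c)_{ll}} .$$

For the affine rule, let $v^*=\sum_la_lv^l$ minimize $\chi$ on the affine hull of the $v^l$. For the best-point rule, let $v^*=v^1$ and $a=e^1$. Finally, put

$$\omega=\langle e,\nabla\chi(v^*)\rangle=c+(1-c^2)\langle\alpha,v^*\rangle,\qquad s=\nabla\chi(v^*)/\omega .$$

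At $c=1$ the affine hull is the hyperplane $\langle\nu,v\rangle=-1$. It is not parallel to $e$, so $\chi$ is strictly convex on it. All these quantities are therefore continuous at $c=1$, where $\omega=1$. For the affine rule, the optimality condition gives

$$s=\alpha+Rv^*=\nu/\langle e,\nu\rangle\qquad\text{at } c=1. \tag{2}$$

For the best-point rule, $s_1=0$ for all $c$.

We call the pair *suitable* if $\omega>0$, if $s_k\ne0$ for $k\in\mathcal K$, and, for the best-point rule, if $\gamma_1>\gamma_l$ for all $l\geq2$. A pair that is suitable at $c=1$ is suitable for all $c$ near 1.

Now take two suitable pairs, marking the quantities of the second with primes. Take also positive diagonal matrices $K=\operatorname{diag}(\kappa_k)$ and $K'=\operatorname{diag}(\kappa_k')$. Define

$$q_0(\xi,\eta)=\tfrac12\langle\xi,P\xi\rangle+\tfrac12\langle\eta,P'\eta\rangle-c\langle\alpha,\xi\rangle\langle\alpha',\eta\rangle,\qquad q(\xi,\eta)=q_0(K^{-1}\xi,K'^{-1}\eta). \tag{3}$$

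These forms are positive definite for $c<1$. For $k\in\mathcal K$, put

$$t_{lk}=\kappa_k^2\,\frac{(P^{-1}s)_k+\gamma_l'}{s_k},\qquad t'_{lk}=\kappa_k'^2\,\frac{(P'^{-1}s')_k+\gamma_l}{s'_k}. \tag{4}$$

**Lemma 2.** *Let $c<1$, and apply one iteration of Algorithm 1 to $q$ at a point with gradient $(K^{-1}\tilde s,0)$, where $\langle e,\tilde s\rangle=1$ and $\tilde s_k\ne0$ for $k\in\mathcal K$.*

(a) *The weights are $a'$, and the new gradient is $\omega'(0,K'^{-1}s')$, whatever $\tilde s$ is.*

(b) *Under the affine rule, the $p$ points are affinely independent. Under the best-point rule, processor 1 is strictly best, and would remain so if the other processors could vary $\xi_1$ freely.*

(c) *If $\tilde s=s$, every processor $l$ (only $l=1$ under the best-point rule) has the stepsizes $t_{lk}$ in (4).*

*The same holds with the roles of $\xi$ and $\eta$ exchanged. The gradient can therefore alternate between two rays, being multiplied by $\rho:=\omega\omega'\in(0,1)$ every two iterations.*

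**Proof:** The subspaces searched are coordinate subspaces. The scaling in (3) thus leaves the weights unchanged and multiplies the stepsizes in block $k$ by $\kappa_k^2$, so we may take $K=K'=I$.

Consider a displacement $(u,v)$. For fixed $v$ the best $u$ is

$$u(v)=-P^{-1}\tilde s+c\langle\alpha',v\rangle e,$$

and the resulting change in $q_0$ is $-\frac12\langle\tilde s,P^{-1}\tilde s\rangle+\chi'(v)$. If processor $l$ can vary all of $\xi$ together with $\eta_l$, it chooses $v=v'^l$ and $u=-P^{-1}\tilde s-\gamma_l'e$. This gives (c).

The only processors that cannot vary all of $\xi$ are those with $l\ge2$ when $\tilde s_1=0$, and they can only do worse. This gives (b).

Since $u(\cdot)$ is affine, synchronization selects $(u(v'^*),v'^*)$. The gradient there is $(0,\nabla\chi'(v'^*))$, which gives (a). Along the cycle two iterations multiply $z$ by $\rho>0$ and strictly decrease $q$, so $\rho<1$. □

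Formulas (4) make sense at $c=1$ as well. The next lemma shows that one processor can be made dominant, with almost arbitrary stepsizes.

**Lemma 3.** *Let $p\ge3$. Let $\tau=(\tau_2,\dots,\tau_p)$ and $\tau'=(\tau'_2,\dots,\tau'_p)$ have nonzero entries, and let each have at least one positive entry. There are pairs and matrices $K,K'$, depending on a small parameter $\lambda>0$, such that at $c=1$ the following holds for both rules. The pairs are suitable, and as $\lambda\to0$,*

$$a,\,a'\to e^1,\qquad t_{1k}\to\tau_k,\quad t'_{1k}\to\tau'_k\quad(k\ge2),$$

*while all the numbers in (4) stay bounded.*

**Proof:** We construct $(R,\alpha)$ and $K$ from $\tau$. The primed data are constructed from $\tau'$ in the same way.

Let $\hat e\in\Re^{p-1}$ be the vector of ones. Choose $\sigma=(\sigma_2,\dots,\sigma_p)$ with the signs of $\tau$ and with $\langle\hat e,\sigma\rangle=1$. The matrix

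$$W=\sigma\sigma^\top+I-\frac{\hat e\hat e^\top}{p-1}$$

is positive definite, and $W\hat e=\sigma$. For $\xi=(\xi_1,\hat\xi)$, define the symmetric matrix $R$ by

$$\langle\xi,R\xi\rangle=\langle\hat\xi-\xi_1\hat e,\;W(\hat\xi-\xi_1\hat e)\rangle .$$

Then $\ker R=\Re e$, $Re^1=(1,-\sigma)$, and $R_{kk}=W_{kk}$ for $k\ge2$.

Let $\beta_k$ be the root of $\beta_k(\sigma_k+\beta_k)=\lambda W_{kk}$ that tends to zero with $\lambda$. Then $\beta_k\ne0$ and $\beta=O(\lambda)$. Put $b=\langle\hat e,\beta\rangle$ and

$$\alpha=\frac{(1,\beta)}{1+b},\qquad\text{so that}\qquad \nu=(1+b)\Big(1,\frac{\sigma+\beta}{\lambda}\Big).$$

The pair is admissible for small $\lambda$. Moreover $\alpha\to e^1$, $\gamma_1\to1$, and $\gamma_l\to0$ for $l\ge2$.

For the best-point rule, $s=\alpha-\alpha_1Re^1=(0,\sigma+\beta)/(1+b)$.

For the affine rule, (2) gives $s=(\lambda,\sigma+\beta)/(1+b+\lambda)$. To find the weights, write $v^*=(u_1,\hat u)/(1+b)$ and $\pi=(1+b)/(1+b+\lambda)=1+O(\lambda)$. The last $p-1$ rows of (2) read

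$$\beta+W(\hat u-u_1\hat e)=\pi(\sigma+\beta).$$

Hence, with $\zeta=u_1+\pi$,

$$\hat u=\zeta\hat e+(\pi-1)W^{-1}\beta=\zeta\hat e+O(\lambda^2).$$

The constraint $\langle\nu,v^*\rangle=-1$ reads $\lambda u_1+\langle\sigma+\beta,\hat u\rangle=-\lambda$. Substituting gives

$$(1+b+\lambda)\zeta=\lambda(\pi-1)+O(\lambda^2)=O(\lambda^2).$$

Thus $\hat u=O(\lambda^2)$, and $a_k=-\nu_kv^*_k=O(\lambda)$ for $k\ge2$.

For both rules, then, the pair is suitable, $a\to e^1$ and $s\to(0,\sigma)$. The limit of $P$ is the positive definite matrix $R+e^1(e^1)^\top$, which maps $2e-e^1$ to $(0,\sigma)$. So $P^{-1}s\to2e-e^1$.

Choose $\kappa_1=\lambda$ and $\kappa_k^2=\tau_k\sigma_k/3$ for $k\ge2$. By (4), $t_{1k}\to\tau_k$ and $t_{lk}\to2\tau_k/3$ for $l,k\ge2$. Under the affine rule, also $t_{l1}=O(\lambda)$. □

## 3. PVD near a saddle point

We now consider objectives of the form (1). The variable $y$ has nonempty blocks $y_1,\dots,y_p$, and processor $l$ holds $(y_l,\xi_l,\eta_l)$.

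*Definition.* A blockwise minimizer $\bar y$ of $\varphi\in C^3$ is *regular* if the minimizer in each block is unique and the following matrices are nonsingular: the Hessian $H=\nabla^2\varphi(\bar y)$, its diagonal blocks $H_{ll}$, and the matrix obtained from $H$ by deleting block row and column $p$.

The blocks $H_{ll}$ are then positive definite, but $H$ need not be.

*Definition.* Let $\bar x$ be a stationary point of $f\in C^3$ with nonsingular Hessian. We call $\bar x$ a *robust trap* if there is $\delta>0$ with the following property. Let $\tilde f\in C^3$ be within $\delta$ of $f$ in values, gradients and Hessians, uniformly on $\Re^n$. Let $\tilde x$ be its unique stationary point near $\bar x$. Then there are an open set $\Omega$ whose closure contains $\tilde x$, and constants $C>0$ and $\vartheta\in(0,1)$, such that for $x^0\in\Omega$ the iterates of Algorithm 1 for $\tilde f$ are uniquely determined and

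$$\|x^i-\tilde x\|\le C\vartheta^i\|x^0-\tilde x\|,\qquad i=0,1,\dots \tag{5}$$

The case $\tilde f=f$ is included. For small $\delta$, the Hessians at $\tilde x$ and $\bar x$ have the same number of negative eigenvalues.

Let $\Pi_l$ be the linear map that replaces $y_l$ by the minimizer of $\langle y,Hy\rangle$ over that block. Let $D_l$ be block diagonal, with blocks $t_{lk}I$ for $k\ne l$ and zero for $k=l$, and define $D'_l$ likewise. Put

$$T=\sum_l a'_l\,\Pi_l(I-D_lH),\qquad T'=\sum_l a_l\,\Pi_l(I-D'_lH), \tag{6}$$

omitting terms of zero weight. These matrices describe how $y-\bar y$ evolves while $z$ follows the cycle of Lemma 2.

The cycle is not isolated: the directions of the partial gradients of $q$ can be rotated, and the iteration does not restore them. The usual eigenvalue test for stability therefore does not apply. We control these neutral directions through an exact orthogonality relation.

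**Lemma 4.** *Let $\varphi\in C^3$ be coercive, and let $\bar y$ be a regular blockwise minimizer. Let $q$ be given by (3), with suitable pairs and $c<1$. If $\operatorname{spr}(T'T)<\rho$, then $\bar x=(\bar y,0)$ is a robust trap for (1).*

**Proof:** Let $\bar A=\nabla^2f(\bar x)$. Let $\bar g$ and $\bar g'$ be the two gradients of the cycle, extended by zero in the $y$-coordinates. Scale them so that successive iterations for $q$ give $\bar g\mapsto\bar g'\mapsto\rho\bar g$. Let $E_l$ be the subspace spanned by the coordinates $y_l$ and all the coordinates $z$. The matrix $\bar A$ is positive definite on $E_l$, and $\bar x$ is the unique global minimizer of $f$ on $\bar x+E_l$.

*Step 1. The quadratic model.* Let $A$ be symmetric and near $\bar A$, and let $g$ be near $\bar g$ or $\bar g'$. Consider the model $\langle g,w\rangle+\frac12\langle w,Aw\rangle$.

For the affine rule, let $w^l$ minimize the model on $S_l(g)$, and let $w$ minimize it on the affine hull of the $w^l$. For the best-point rule, let $w=w^1$. Put $\Gamma_A(g)=g+Aw$.

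The blocks $\bar g_k$ and $\bar g'_k$ are nonzero for $k\in\mathcal K$, so the subspaces used here depend smoothly on $g$. At the two reference gradients they lie in the spaces $E_l$. Under the affine rule, for $A=\bar A$, the $w^l$ at those gradients have zero $y$-part and are affinely independent. Hence $\Gamma_A(g)$ is well defined and smooth in $(A,g)$. We extend it by positive homogeneity in $g$.

Each $g+Aw^l$ is orthogonal to $S_l(g)$, and $\Gamma_A(g)$ is an affine combination of these vectors. Therefore

$$\langle(\Gamma_A(g))_k,\;g_k\rangle=0,\qquad k=1,\dots,p. \tag{7}$$

*Step 2. The algorithm follows the model.* Let $\tilde f$ be as in the definition, and put $A=\nabla^2\tilde f(\tilde x)$. Then $A\to\bar A$ as $\delta\to0$.

Let $x$ be near $\tilde x$, with $\nabla\tilde f(x)=rg$, where $r>0$ is small and $g$ is near $\bar g$ or $\bar g'$. For the best-point rule, assume in addition that

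$$\text{either } g_1=0,\quad\text{or } g \text{ is near } \bar g \text{ and } g_1\neq0 \text{ makes a small angle with the } \xi_1\text{-axis}. \tag{8}$$

We claim that the next iterate $x^+$ is unique and that

$$x^+-x=O(r),\qquad \nabla\tilde f(x^+)=r\,\Gamma_A(g)+O(r^2). \tag{9}$$

Here $\delta$, the angle and the neighborhoods of $\bar g,\bar g'$ do not depend on $\tilde f$. The bound on $r$ and the constants in $O(\cdot)$ may depend on it.

To prove the claim, consider an affine subspace that passes close to $\bar x$ and whose unit directions are all close to some $E_l$. For small $\delta$, every global minimizer of $\tilde f$ on it lies in any prescribed small ball about $\bar x$. Indeed, otherwise coercivity would produce, in the limit, a point of $\bar x+E_l$ other than $\bar x$ with value at most $f(\bar x)$.

On a small enough ball, $\tilde f$ is uniformly strongly convex along such subspaces. The minimizer is therefore unique.

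This applies to the $p$ subproblems, whose subspaces $S_l(rg)=S_l(g)$ are exactly those of the model. We have $x-\tilde x=O(r)$, and $\nabla\tilde f(x+\Delta)=rg+A\Delta+O(r^2)$ for $\Delta=O(r)$. Hence processor $l$ returns $x+rw^l+O(r^2)$, where $w^l$ minimizes the model on $S_l(g)$. Its decrease is $r^2$ times the model decrease, up to $O(r^3)$.

Under the best-point rule, processor 1 is then strictly best, by (8), Lemma 2(b) and continuity. Under the affine rule, the directions of the hull are spanned by the uniformly independent vectors $w^l-w^1+O(r)$. These are close to the $z$-space, so the preceding argument applies to the hull too. This proves (9).

*Step 3. Linearization.* Define

$$\Lambda(g)=\frac{\langle g,\bar g\rangle}{\|\bar g\|^2},\qquad G_A=\Gamma_A\circ\Gamma_A,\qquad F_A(g)=\frac{G_A(g)}{\Lambda(G_A(g))}.$$

Then $G_{\bar A}(\bar g)=\rho\bar g$ and $F_{\bar A}(\bar g)=\bar g$. Let $J$ be the derivative of $F_{\bar A}$ at $\bar g$, and let

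$$V=\{v\mid \Lambda(v)=0,\ \text{and the } \eta_k\text{-coordinate of } v \text{ is zero for all } k\in\mathcal K\}.$$

Write $V=Y\oplus V_0$, where $Y$ is the $y$-space and $V_0$ lies in the $z$-space.

For small $v\in V_0$, the subspaces used to define $\Gamma_{\bar A}(\bar g+v)$ contain the whole $\xi$-space. So this vector has zero $y$-part and zero $\xi$-part. By Lemma 2(a), the second iteration returns a multiple of $\bar g$. Hence $J=0$ on $V_0$.

Now let $v\in Y$. The reflection $y\mapsto-y$ commutes with $\Gamma_{\bar A}$, so the $z$-part of $G_{\bar A}(\bar g+v)$ is an even function of $v$. In the model, processor $l$ maps $y-\bar y$ to $\Pi_l(I-D_lH)(y-\bar y)$, with $D_l$ formed from its current stepsizes. Stepsizes and weights depend continuously on the gradient. The $y$-part of $G_{\bar A}(\bar g+v)$ is therefore $HT'TH^{-1}v+o(\|v\|)$, and

$$J=\rho^{-1}HT'TH^{-1}\quad\text{on } Y.$$

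Thus $J$ maps $V$ into itself with spectral radius less than 1. For the rest of the proof, fix a norm on $\Re^n$ and $\theta_0<1$ such that $\|Jv\|\le\theta_0\|v\|$ for $v\in V$.

*Step 4. The neutral directions are not excited.* Let $g$ be near $\bar g$ with $\Lambda(g)=1$, and put $d=F_A(g)-g$ and $h=\Gamma_A(g)$. Clearly $\Lambda(d)=0$.

By (7), both $g_k$ and $(F_A(g))_k$ are orthogonal to $h_k$. Hence so is $d_k$. For $k\in\mathcal K$, the vector $h_k$ is close to $\bar g'_k$, a nonzero vector on the $\eta_k$-axis. Consequently $\operatorname{dist}(d,V)\le\epsilon\|d\|$, where $\epsilon\to0$ as $(A,g)\to(\bar A,\bar g)$.

Fix $\theta$ with $\max\{\theta_0,\rho\}<\theta<1$. There is then a ball $\mathcal B$ about $\bar g$ such that, for all $A$ near $\bar A$ and all $g,\hat g\in\mathcal B$ with $\Lambda(g)=1$,

$$\|DF_A(\hat g)\,(F_A(g)-g)\|\le\theta\,\|F_A(g)-g\|,\qquad \frac\rho2\le\Lambda(G_A(g))\le\frac{\rho+\theta}2. \tag{10}$$

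We take $\mathcal B$ so small that it and its image under $\Gamma_A$ lie well inside the neighborhoods of Step 2.

*Step 5. Convergence.* Write $\nabla\tilde f(x^{2j})=r_jg^j$ with $\Lambda(g^j)=1$, and put $d^j=F_A(g^j)-g^j$. Under the best-point rule, assume (8) at $x^0$. It then holds at the later iterates, because processor 1 is selected and leaves $\nabla_1\tilde f=0$.

As long as $g^j\in\mathcal B$ and $r_j$ is small, (9) and (10) give

$$0<r_{j+1}\le\theta r_j,\qquad g^{j+1}=F_A(g^j)+O(r_j)=g^j+d^j+O(r_j).$$

If also $g^{j+1}\in\mathcal B$, then $d^{j+1}=F_A(g^{j+1})-F_A(g^j)+O(r_j)$. Integrating $DF_A$ along the segment and using (10), we get

$$\|d^{j+1}\|\le\theta\|d^j\|+O(r_j).$$

Summation shows that, up to and including the first index at which $g^j$ might leave $\mathcal B$,

$$\|g^j-\bar g\|\le\|g^0-\bar g\|+\frac{\|d^0\|}{1-\theta}+O(r_0),$$

uniformly in $j$.

Now $d^0\to0$ as $(A,g^0)\to(\bar A,\bar g)$. Choose $\delta$ and $\|g^0-\bar g\|$ small, and then choose $r_0$ small. The right-hand side is then less than the radius of $\mathcal B$, so $g^j$ never leaves $\mathcal B$. The steps have total length $O(r_0)$, so the iterates stay near $\tilde x$. There $\|x-\tilde x\|$ and $\|\nabla\tilde f(x)\|$ are comparable, and (5) follows from $r_j\le\theta^jr_0$.

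The conditions imposed on $x^0$, with the second alternative in (8) for the best-point rule, describe the gradients in a nonempty open cone truncated to a small ball. Since $\nabla\tilde f$ is a local diffeomorphism at $\tilde x$, they define an open set $\Omega$ with $\tilde x$ in its closure. □

It remains to choose the stepsizes.

**Lemma 5.** *Let $p\ge3$, let $H$ be the Hessian at a regular blockwise minimizer, and let $\Sigma$ be the Schur complement of $H_{11}$ in $H$. On the blocks $2,\dots,p$, put $\hat D_\mu=\operatorname{diag}(I,\dots,I,-\mu I)$. For every sufficiently small $\mu>0$, and then every sufficiently small $\varepsilon>0$,*

$$\operatorname{spr}\big(I-\varepsilon^2(\hat D_\mu\Sigma)^2\big)<1 .$$

**Proof:** By regularity, both $\Sigma$ and its submatrix $\Sigma_0$ on the blocks $2,\dots,p-1$ are nonsingular. The block $(\Sigma^{-1})_{pp}$ is the inverse of the Schur complement of $\Sigma_0$ in $\Sigma$, so it is symmetric and nonsingular. As $\mu\to0$,

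$$\hat D_\mu\Sigma\to\operatorname{diag}(I,0)\,\Sigma,\qquad \mu(\hat D_\mu\Sigma)^{-1}\to-\Sigma^{-1}\operatorname{diag}(0,I).$$

The nonzero eigenvalues of these limits are those of $\Sigma_0$ and of $-(\Sigma^{-1})_{pp}$, respectively.

The eigenvalues $\zeta$ of $\hat D_\mu\Sigma$ therefore form two groups. In the first, $\zeta$ has a nonzero real limit. In the second, $\mu/\zeta$ has a nonzero real limit. The groups are disjoint for small $\mu$, and by counting dimensions they exhaust the spectrum. Hence $\operatorname{Re}\zeta^2>0$ for every eigenvalue when $\mu$ is small, and then $|1-\varepsilon^2\zeta^2|<1$ for small $\varepsilon$. □

Combining the lemmas gives the main theorem.

**Theorem 1.** *Let $p\ge3$, let $\varphi\in C^3$ be coercive, and let $\mathcal Y$ be a finite set of regular blockwise minimizers of $\varphi$. There is a positive definite quadratic form $q$ in $2p$ variables, two per processor, such that every point $(\bar y,0)$, $\bar y\in\mathcal Y$, is a robust trap for $\varphi(y)+q(z)$ under both synchronization rules.*

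**Proof:** Choose $\mu$ and $\varepsilon$ so that Lemma 5 holds at all points of $\mathcal Y$. Put

$$\tau=(\varepsilon,\dots,\varepsilon,-\varepsilon\mu),\qquad\tau'=-\tau .$$

Since $p\ge3$, each of these vectors has a positive entry. Take the data of Lemma 3, and let $D=\operatorname{diag}(0,\varepsilon\hat D_\mu)$. At $c=1$, for both rules, the matrices (6) satisfy

$$T\to\Pi_1(I-DH),\qquad T'\to\Pi_1(I+DH)\qquad(\lambda\to0).$$

The range of $\Pi_1$ is $\{y\mid(Hy)_1=0\}$, and $(y_2,\dots,y_p)$ are coordinates on it. In these coordinates the two limits act as $I-\varepsilon\hat D_\mu\Sigma$ and $I+\varepsilon\hat D_\mu\Sigma$. Their product therefore has the same spectral radius as $I-\varepsilon^2(\hat D_\mu\Sigma)^2$, which is less than 1.

Fix $\lambda$ so small that $\operatorname{spr}(T'T)<1$ at $c=1$, for both rules and all points of $\mathcal Y$. The matrices $T,T'$ are continuous at $c=1$, and $\rho\to1$ as $c\to1$. So for some $c<1$ the pairs are suitable and $\operatorname{spr}(T'T)<\rho$ in all these cases. Lemma 4 applies. □

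*Remark.* Suppose that $\varphi$ has finitely many blockwise minimizers, all regular, and let $\mathcal Y$ consist of all of them. By Lemma 1 and Theorem 1, the points that attract an open set for $\varphi+q$ are then exactly its blockwise minimizers, regardless of the index of the Hessian.

With two processors, the outcome depends on the synchronization rule. The affine rule can use a negative weight in place of a negative stepsize.

**Theorem 2.** *Let $p=2$, let $\varphi\in C^3(\Re^2)$ be coercive, and let $\bar y$ be a regular blockwise minimizer with $\det H<0$. There is a positive definite quadratic form $q$ in four variables, two per processor, such that $(\bar y,0)$ is a robust trap for (1) under the affine rule.*

**Proof:** Take

$$R=R'=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\alpha=\alpha'=(1+\varepsilon,-\varepsilon),\qquad K=K'=\kappa I .$$

Then $\nu=(1/\alpha_1,1/\alpha_2)$, and the pair is admissible. At $c=1$ we have $v^l=-\alpha_le^l$. The point $v=\alpha_1v^1+\alpha_2v^2$ satisfies $\alpha+Rv=(\alpha_2,\alpha_1)$, which is a multiple of $\nu$. Hence $a=\alpha$, and the pair is suitable.

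As $\kappa\to0$ the stepsizes (4) tend to zero, and

$$T=T'\to\alpha_1\Pi_1+\alpha_2\Pi_2=\begin{pmatrix}\alpha_2&-\alpha_1H_{12}/H_{11}\\-\alpha_2H_{12}/H_{22}&\alpha_1\end{pmatrix}.$$

This matrix has trace 1 and determinant $\varepsilon(1+\varepsilon)|\det H|/(H_{11}H_{22})$. For small $\varepsilon>0$ the determinant lies in $(0,1)$, so both eigenvalues have modulus less than 1. Fix such an $\varepsilon$, then a small $\kappa$, then $c$ near 1, and apply Lemma 4. □

**Theorem 3.** *Let $p=2$, and let $\varphi\in C^3(\Re^2)$ coincide near $\bar y$ with a quadratic function that is stationary at $\bar y$ and has $H_{11},H_{22}>0$ and $\det H<0$. Let $q$ be any positive definite quadratic form with at least one variable per processor. Let $U$ be an open ball about $\bar x=(\bar y,0)$ on which (1) is quadratic. Under the best-point rule, the starting points of sequences that stay in $U$ and converge to $\bar x$ form a set of measure zero. In particular, $\bar x$ is not a robust trap.*

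**Proof:** Assume that $\bar x=0$ and $\varphi(0)=0$, and consider such a sequence. Suppose that $x^i$, $i\ge1$, was produced by processor $l$, and let $k$ be the other index. Then $\nabla_lf(x^i)=0$. With $\sigma=\det H/H_{ll}<0$, this gives

$$\varphi(y^i)=\tfrac12\sigma(y^i_k)^2,\qquad(Hy^i)_k=\sigma y_k^i .$$

If the next iterate comes from a minimization in a single block, then $\varphi$ does not increase. This is always the case for processor $k$.

Otherwise it comes from processor $l$, and $g_k=\nabla_kf(x^i)\neq0$. Let $\Sigma$ be the Schur complement of block $l$ in $\nabla^2f(0)$. The stepsize $t$ is a local minimizer of $-t\|g_k\|^2+\frac12t^2\langle g_k,\Sigma g_k\rangle$, so $t>0$. Then $y_k^{i+1}=(1-t\sigma)y_k^i$, and again $\varphi$ does not increase.

Since $\varphi(y^1)<0$ unless $y^1=0$, convergence to $0$ forces $y^1=0$.

Now write $x=x^0$ and $g=\nabla f(x)$, and let processor $l$ produce $x^1$. Its stepsize satisfies $t\langle g_k,\Sigma g_k\rangle=\langle g_k,\Sigma x_k\rangle$, while $y^1=0$ requires $y_k=t(Hy)_k$. Hence

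$$y_k\langle g_k,\Sigma g_k\rangle=(Hy)_k\langle g_k,\Sigma x_k\rangle .$$

This is a polynomial equation in $x$. It is not an identity: it fails when $y_k=0$, $y_l\ne0$, $z\neq0$ and $\nabla_lq(z)=0$, because then the left side vanishes and the right side equals $H_{12}y_l\|\nabla_kq(z)\|^2\neq0$. So $x^0$ lies in one of two null sets. On the other hand, (5) would give a nonempty open set of such starting points. □

The function $\varphi(y)=\frac12\langle y,Hy\rangle+\max\{0,\|y\|^2-1\}^4$, with $H$ as in Theorem 3, is coercive and has a regular blockwise minimizer at $0$. Theorem 1 is therefore false for $p=2$ under the best-point rule.

**Corollary 1.** *Let $p\ge2$ for the affine rule, or $p\ge3$ for the best-point rule. Given a probability distribution on $\Re^{3p}$ and $\epsilon>0$, there is a coercive real-analytic function with Lipschitz gradient for which Algorithm 1, started from that distribution, converges to a nondegenerate strict saddle with probability at least $1-\epsilon$.*

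**Proof:** On $\Re^p$, with one variable per processor, take

$$\varphi(y)=\tfrac32\|y\|^2+2\cos(y_1+\dots+y_p).$$

This function is strongly convex in each variable and stationary at $0$, where $H=3I-2ee^\top$. The eigenvalues of $H$ are $3$ and $3-2p<0$. After one row and column are deleted, the only possible eigenvalues are $3$ and $5-2p\ne0$. Thus $0$ is a regular blockwise minimizer and a strict saddle.

By Theorem 1 or 2, the basin of the saddle for $f=\varphi+q$ contains a ball, with center $x^*$ say. Algorithm 1 commutes with translations and uniform dilations. For the objective $f(x^*+x/M)$ with $M$ large, the basin therefore contains a ball about the origin of probability at least $1-\epsilon$. □

*Remark.* The objectives in Corollary 1 satisfy the assumptions of the stationarity theorem in [11, Theorem 3], and exact solutions satisfy its sufficient descent condition. That theorem therefore cannot be strengthened to second-order stationarity for almost every starting point.

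*Remark.* The traps depend on the choice of directions. Suppose that $f$ is continuous and coercive, and that every forget-me-not direction is drawn independently and uniformly from the unit sphere of its block. The iterates stay in a bounded level set. Given $\epsilon>0$, each iteration then has a conditional probability bounded away from zero that its subspaces pass within $\epsilon$ of a fixed global minimizer. With exact global solves, $f(x^i)\to\min f$ almost surely. This is the standard argument for random search [10].

## 4. Concluding remarks

Partial gradient directions give PVD the sufficient descent property on which the analysis in [11] rests. They also allow one part of a problem to dictate the stepsizes, including their signs, for another part. With at least three processors, this is enough to make any regular blockwise minimizer of a coercive $C^3$ function attracting, after two convex variables per processor are added. Exact global solution of the subproblems does not prevent it, and neither does a small perturbation of the objective.

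Two cases remain open. If the current iterate is included in the affine hull, relation (7) is lost and our proof does not apply. For two processors under the best-point rule, Theorem 3 excludes only the simplest saddles, and we do not know whether others can be robust traps.

## References

1. H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," Annals of the Institute of Statistical Mathematics, vol. 11, pp. 1–16, 1959.
2. D. Davis and D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," Foundations of Computational Mathematics, vol. 22, pp. 561–606, 2022.
3. M.C. Ferris and O.L. Mangasarian, "Parallel variable distribution," SIAM Journal on Optimization, vol. 4, no. 4, pp. 815–832, 1994.
4. M.E. Fisher and A.T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," Proceedings of the Cambridge Philosophical Society, vol. 54, pp. 417–425, 1958.
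5. J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," Mathematical Programming, vol. 176, pp. 311–337, 2019.
6. Q. Li, Z. Zhu, and G. Tang, "Alternating minimizations converge to second-order optimal solutions," in Proceedings of the 36th International Conference on Machine Learning, 2019.
7. A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too," arXiv:2507.13804.
8. H. Schaeffer and S.G. McCalla, "Extending the step-size restriction for gradient descent to avoid strict saddle points," arXiv:1908.01753.
9. H. Shugart and J.M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423.
10. F.J. Solis and R.J.-B. Wets, "Minimization by random search techniques," Mathematics of Operations Research, vol. 6, pp. 19–30, 1981.
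11. M.V. Solodov, "New inexact parallel variable distribution algorithms," Computational Optimization and Applications, vol. 7, pp. 165–182, 1997.
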